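\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vext}{v_{\rm ext}}

\begin{document}

\title{Linear Scaling Methods for Eigenvalue Sums and Reduced Hartree--Fock Ground States without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two randomized methods for eigenvalue problems in which the number $m$ of wanted eigenvalues may be proportional to the volume $|\Omega|$. Neither needs a spectral gap or an initial guess. Errors are bounded in expectation and work is counted in exact arithmetic.

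The first method treats fully regular linear elliptic problems in two or three dimensions, scaled so that the $m$-th eigenvalue is bounded, and assumes a linear-work solver for the boundary value problem. On a mesh of size $h$ with $N$ nodes, it finds the sum of the first $m$ eigenvalues and a corresponding density matrix with energy error $O(h^2|\Omega|)$ in $O(N)$ operations, uniformly in $m$. In three dimensions it uses Strassen's multiplication.

The second is a Newton-type iteration for the zero-temperature reduced Hartree--Fock model with Coulomb interaction on a three-dimensional torus, with uniformly smooth data. It finds the energy and the density, with energy error and squared Coulomb error at most $\varepsilon|\Omega|$, in $O(|\Omega|\varepsilon^{1-\omega-\delta})$ operations. Here $\omega$ is a matrix multiplication exponent and $\delta>0$ is arbitrary. For $\omega<5/2$ this is of lower order than the number of linear finite element unknowns with $h^2=\varepsilon$.
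\end{abstract}

\section{Introduction}
Newton's method and multigrid both serve to reduce an eigenvalue problem to a few linear problems. He, Li and Xie \cite{HeLiXie} combined them by taking one Newton step on each mesh. Given a fine enough initial mesh and an optimal linear solver, they obtain the first eigenpair in $O(N)$ operations plus a coarse eigenvalue problem. Their constants depend on the spectral gap. For $m$ eigenpairs the same work is spent on each of $m$ processors, and the convergence analysis is left open.

In the large problems of physics and chemistry, $m$ is proportional to the volume, the gap may vanish, and the operator depends on its own eigenfunctions. The eigenfunctions contain $mN$ numbers, so one asks instead for the energy, the density and the density matrix. The question is whether these can still be obtained, to finite element accuracy, for the price of one boundary value problem.

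Multiscale eigensolvers \cite{MalqvistPeterseim,XieZhangOwhadi} leave a coarse eigenvalue problem of order at least $m$. Pole expansion with selected inversion \cite{LinEtAl} is superlinear in the volume in two and three dimensions. Divide-and-conquer \cite{Yang} and truncation methods are linear in the volume, but their analyses use exponential decay from a gap or a positive temperature \cite{Benzi,ChenLu,Etter}. Reaching accuracy $\varepsilon$ through a temperature of order $\varepsilon$ leads to a truncation radius of order $1/\varepsilon$. Stochastic methods \cite{Baer} avoid truncation. The closest result known to us is the analysis of stochastic Hartree theory by Cai and Lindsey \cite{CaiLindsey}, which concerns nearly linear scaling at a fixed tolerance, with a Monte Carlo rate. The long range of the Coulomb potential is a further obstacle. Levitt \cite{Levitt} proves size-independent convergence of a self-consistent iteration for small defects in a crystal at positive temperature.

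The aim of this paper is to answer the question without a gap. We prove two results, both for randomized algorithms in exact arithmetic.
\begin{enumerate}
\item Under assumptions (A1)--(A3) below (bounded coefficients and $\lambda_m$, a domain of bounded aspect ratio, full regularity, and an optimal boundary value solver), the linear problem is solved with expected energy error $O(h^2|\Omega|)$ in $O(N)$ operations on one processor. The coarse work is included, and the number of boundary value problems is bounded independently of $m$. For $d=3$ we use Strassen's multiplication (Theorems \ref{T:linear} and \ref{T:worklinear}).
\item For the Coulomb reduced Hartree--Fock model on a torus, with uniformly smooth but otherwise arbitrary data, expected accuracy $\varepsilon$ per unit volume costs $O(\varepsilon^{1-\omega-\delta})$ operations per unit volume (Theorem \ref{T:workHF}). This is $O(\varepsilon^{-2-\delta})$ with ordinary matrix multiplication and $O(\varepsilon^{-1.38})$ with that of \cite{CW}. A linear finite element mesh with $h^2=\varepsilon$ already has $\varepsilon^{-3/2}$ nodes per unit volume.
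\end{enumerate}

Both methods use the IMS localization formula \cite{CFKS}, which needs subdomains of size only $\varepsilon^{-1/2}$. The first also cuts a few global inverse iterates into pieces, as proposed by L\"uscher \cite{Luscher}. We justify this by a volume argument in the manner of Colding and Minicozzi \cite{CM}.

The main new step is the iteration of Section 4. Smoothing with acceleration \cite{Nesterov} gives a bound of order $\varepsilon^{-1}$ on the number of iterations. We smooth each level in proportion to its distance from the Fermi level, and need only about $\varepsilon^{-1/2}$. The proof uses spectral averaging, which goes back to Wegner \cite{Wegner}, and the acceleration scheme of \cite{Joulani}. Our metric is related to the preconditioner of Herbst and Levitt \cite{HerbstLevitt} and to the central path rescaling of Xiong and Freund \cite{XiongFreund}.

The rest of the paper is arranged as follows. Section 2 introduces the two problems and some basic estimates. Section 3 treats the linear problem and Section 4 the self-consistent one. The work is estimated in Section 5, and Section 6 contains concluding remarks.

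\section{Eigenvalue problems and density matrices}
We write $x\lesssim y$ for $x\le Cy$, and $x\approx y$ if also $y\lesssim x$. Constants may depend on the bounds $C_0$, $c_\beta$ below, on mesh regularity, and on $d,\delta,\omega$. They never depend on $|\Omega|$, $h$, $m$, $\varepsilon$ or a gap. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Square roots and Gaussian or uniform random numbers count as one operation.

A \emph{density matrix} is a finite rank operator $\gamma$ on $L^2(\Omega)$ with $0\le\gamma\le1$ and range in the form domain. Its density is $\rho_\gamma(x)=\gamma(x,x)$. The Hilbert--Schmidt norm is $\|\cdot\|_F$, and $\sigma_i$ denotes the $i$-th singular value, defined by the min-max principle.

\subsection{The linear problem}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polytope. On $H_0^1(\Omega)$ we consider
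\[
a(u,v)=\int_\Omega(\mathcal A\nabla u\cdot\nabla v+c\,uv),\qquad b(u,v)=\int_\Omega uv,
\]
with symmetric $\mathcal A$ and norms $\|\cdot\|_a$, $\|\cdot\|_b$. Let $A$ be the associated operator and $T=A^{-1}$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $u_j$. Put $E_m=\lambda_1+\dots+\lambda_m$. Expansion in the $u_j$ shows that every density matrix satisfies
\begin{equation}\label{KyFan}
\tr(A\gamma)-E_m\ge\lambda_m(\tr\gamma-m).
\end{equation}
Let $V_h$ be the linear finite element space on a shape-regular quasi-uniform mesh of size $h\le1$ with $N\approx|\Omega|h^{-d}$ nodes. Its stiffness and mass matrices are given. We assume the following.
\begin{enumerate}
\item[(A1)] $C_0^{-1}\le\mathcal A\le C_0$, $1\le c\le C_0$ and $\lambda_m\le C_0$. The domain lies in a cube of side $L\ge1$ with $L^d\le C_0|\Omega|$.
\item[(A2)] $\eta_a(h):=\sup_{\|f\|_b=1}\inf_{v\in V_h}\|Tf-v\|_a\le C_0h$.
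\item[(A3)] There is a linear map $\widetilde T:V_h\to V_h$, applicable in $O(N)$ operations, with $\|\widetilde Tf-Tf\|_b\le C_0h^2\|f\|_b$.
\end{enumerate}
Assumption (A3) is the usual conclusion of full multigrid theory under $H^2$ regularity \cite{Hackbusch}. Comparison with the cube gives $\lambda_j\gtrsim1+(j/L^d)^{2/d}$, so
\begin{equation}\label{HS}
m\lesssim\|T\|_F^2\lesssim|\Omega|.
\end{equation}

\begin{remark}
The bound on $\lambda_m$ fixes the unit of length. Take the Laplacian on a fixed convex polytope and any $m\le h^{-d}$. Dilating by $m^{1/d}$ and adding the identity gives (A1) and (A2) uniformly in $m$. An error $O(h^2|\Omega|)$ in the new units is a relative error $O(h^2\lambda_m)$ for $E_m$ in the old ones, which is the order of the discretization error.
\end{remark}

\subsection{The reduced Hartree--Fock problem}
Here $\Omega=(\mathbb R/L\mathbb Z)^3$ with an integer $L\ge1$. The data are a nuclear density $\nu\ge0$ with $m=\int\nu>0$ and an external potential $\vext$. We assume only that
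\begin{equation}\label{data}
\|\partial^\beta\nu\|_\infty+\|\partial^\beta\vext\|_\infty\le c_\beta\quad\text{for all }\beta .
\end{equation}
The ground state energy is
\[
E_0=\inf_{\tr\gamma=m}\Big\{\tr((-\Delta+\vext)\gamma)+\tfrac12\|\rho_\gamma-\nu\|_{-1}^2\Big\},\qquad
\|g\|_{-1}=\|\nabla\Delta^{-1}g\|_{L^2}.
\]
It is standard (see the supercell model in \cite{CDL}) that a minimizer $\gamma_*$ exists, that its density $\rho_*$ is unique, and that
\begin{equation}\label{SCF}
1_{(-\infty,0)}(A_*)\le\gamma_*\le1_{(-\infty,0]}(A_*),\quad A_*=-\Delta+\vext+\psi_*,\quad-\Delta\psi_*=\rho_*-\nu .
\end{equation}
The Fermi level has been absorbed into $\psi_*$. By elliptic regularity $\psi_*$ is smooth. Write $\gamma_*=\sum_jn_j\,u_j\otimes u_j$ with eigenpairs $(\lambda_j,u_j)$ of $A_*$, where $\lambda_j\le0$. Set $\mathbf u=(\sqrt{n_j}\,u_j)_j$, so that $\rho_*=|\mathbf u|^2$.

We need bounds that are uniform in $L$. The upper bound for $\psi_*$ adapts a maximum principle argument from Thomas--Fermi--von Weizs\"acker theory \cite{Solovej}.

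\begin{proposition}\label{P:bounds}
Under \eqref{data}, $\|\partial^\beta\psi_*\|_\infty+\|\,|\partial^\beta\mathbf u|\,\|_\infty\le C_\beta$ for every $\beta$, independently of $L$.
\end{proposition}
\begin{proof}
Let $\psi_*$ attain its minimum $-M$ at the origin, and extend all functions periodically. For $t\le1$, Green's formula on the ball $B_t$, with $G_t(y)=(|y|^{-1}-t^{-1})/(4\pi)$, gives
\[
\frac1{|\partial B_t|}\int_{\partial B_t}(\psi_*+M)+\int_{B_t}G_t\rho_*=\int_{B_t}G_t\nu\lesssim1 .
\]
Both terms on the left are nonnegative. Hence the integrals of $\psi_*+M$ and of $\rho_*$ over $B_{1/2}$ are at most some constant $C'$.

Fix more than $2C'$ orthonormal functions $v_i\in C_c^\infty(B_{1/2})$. They satisfy $(v_i,A_*v_i)\le-M+C$. By \eqref{SCF}, $A_*\ge-(M+c_0)\gamma_*$. If $M$ is large, it follows that $(v_i,\gamma_*v_i)\ge1/2$ for every $i$. This contradicts $\sum_i(v_i,\gamma_*v_i)\le\int_{B_{1/2}}\rho_*\le C'$. Thus $\psi_*\ge-C$. Since $\gamma_*\le e^{-A_*}$, the Feynman--Kac formula now gives $\rho_*(x)\le e^Ce^\Delta(x,x)\lesssim1$.

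The eigenvalue equations give $\Delta\rho_*\ge2(\vext+\psi_*)\rho_*$. Therefore
\[
\Delta(\psi_*+\rho_*)\ge\big(2(\vext+\psi_*)-1\big)\rho_*\ge0\quad\text{on }\{\psi_*>c_0+\tfrac12\}.
\]
This open set is not all of $\Omega$, because $A_*$ has a nonpositive eigenvalue. The maximum principle yields $\psi_*\le c_0+\frac12+\|\rho_*\|_\infty$.

Finally, $-\Delta\mathbf u=(\operatorname{diag}(\lambda_j)-\vext-\psi_*)\mathbf u$ with $|\lambda_j|\lesssim1$, and $-\Delta\psi_*=|\mathbf u|^2-\nu$. Apply interior $C^{1,1/2}$ estimates, and then Schauder estimates repeatedly, on unit balls to $\psi_*$ and to $\mathbf c\cdot\mathbf u$ for all constant unit vectors $\mathbf c$. This bounds all derivatives.
\end{proof}

\subsection{Localization and smoothed occupation numbers}
For $R\ge1$ we choose functions $\chi_\alpha$ with $\sum_\alpha\chi_\alpha^2=1$ on $\Omega$ and $|\nabla\chi_\alpha|\lesssim1/R$. If $L\le3R$ we take the single function $1$. Otherwise we take $O((L/R)^d)$ products of cosine arches, each supported in a cube of side at most $4R$, with at most $2^d$ nonzero at any point. Then
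\begin{equation}\label{IMS}
1-\sum_\alpha\chi_\alpha(x)\chi_\alpha(y)=\frac12\sum_\alpha(\chi_\alpha(x)-\chi_\alpha(y))^2\lesssim\frac{|x-y|^2}{R^2}.
\end{equation}

For a real symmetric matrix $Z=Z_+-Z_-$ of order $n$, let $S(Z)=-\tr Z_-$ be the sum of its negative eigenvalues. Thus $S(Z)=\min_{0\le\Gamma\le I}\tr(Z\Gamma)$, and $S$ is superadditive. For $0\le\Gamma\le I$ we define the excess energy
\begin{equation}\label{excess}
r(Z,\Gamma)=\tr(Z\Gamma)-S(Z)=\tr(Z_+\Gamma)+\tr(Z_-(I-\Gamma))\ge0 .
\end{equation}
For $0<\tau\le1/3$ put $\ell=\ln(1/\tau)$ and
\begin{align*}
F(x)&=\frac12-\frac1\pi\arctan\frac x\tau=\frac12-\frac1\pi\int_\tau^\infty\operatorname{Re}\frac1{x-\mathrm iy}\,dy,\\
f(x)&=xF(x)+\frac\tau{2\pi}\ln\Big(1+\frac{x^2}{\tau^2}\Big).
\end{align*}
Then $f'=F$, so $f$ and $Z\mapsto\tr f(Z)$ are concave. From $u/(1+u)\le\arctan u\le u$ for $u\ge0$ we obtain
\begin{gather}
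r(Z,F(Z))\le\tau n,\qquad\min\{F(x),1-F(x)\}\ge\frac{\tau}{\pi(|x|+\tau)},\label{Fprop}\\
\min\{x,0\}\le xF(x)\le f(x)\le\min\{x,0\}+\tfrac12\tau|x|+\tau\ell.\label{fprop}
\end{gather}
The symbol $\Ex_t$ denotes the average over $t\in[-1,1]$.

\begin{lemma}\label{L:average}
Let $Z,D,\Theta$ be real symmetric with $0\le\Theta\le2I$.

(i) If $\Theta>0$, then
\[
0\le-\frac{d^2}{d\eta^2}\,\Ex_t\tr f(Z+\eta D+t\Theta)\le\ell\,\tr(D\Theta^{-1}D).
\]

(ii) Let $k$ be fixed and $\|Z\|\lesssim\tau^{-k}$. Up to an error $\tau^k$ in norm, $\Ex_tF(Z+t\Theta)-\frac12I$ is the real part of an explicit linear combination of $O(\ell^4)$ matrices $(Z+t\Theta-\mathrm iy)^{-1}$ with $\operatorname{Im}t\le0$ and $y\ge\tau$.
\end{lemma}
\begin{proof}
Let $G=(Z+t\Theta-\mathrm iy)^{-1}$ with $\operatorname{Im}t=-u\le0$, and put $P=u\Theta+y$. Then $P^{1/2}GP^{1/2}=(B-\mathrm i)^{-1}$ with $B$ symmetric, so its norm is at most $1$. In particular $G$ is analytic in $t$. We may therefore replace $[-1,1]$ by the polygon $-1\to-\mathrm i\to1$.

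(i) It suffices to take $\eta=0$. The second derivative is
\[
\frac1\pi\int_\tau^\infty\Ex_t\operatorname{Re}\tr(DGDG)\,dy .
\]
On the polygon, $|\tr(DGDG)|\le\|P^{-1/2}DP^{-1/2}\|_F^2\le\tr(DP^{-2}D)$. Integrating first in $y$ and then in $u$ gives the bound
\[
\frac{\sqrt2}\pi\int_0^1\tr\big(D(u\Theta+\tau)^{-1}D\big)\,du\le\frac{\sqrt2}\pi\ln\Big(1+\frac2\tau\Big)\tr(D\Theta^{-1}D).
\]
The constant is at most $\ell$. The sign follows from concavity.

(ii) For real $t$ we have $\|\operatorname{Re}G\|\le(\|Z\|+2)/y^2$. So the $y$-integral can be cut off at a fixed power of $1/\tau$. Divide its range into dyadic panels, and divide the range of $u$ into $[0,\tau]$ and dyadic panels.

Complex perturbations with $|\Delta y|\le y/4$ and $|\Delta t|\le\max\{u,\tau\}/8$ change $B-\mathrm i$ by at most $1/2$ in norm. Hence $\|G\|\le2/\tau$ on a complex neighborhood of each panel, of size proportional to the panel. Gauss quadrature therefore converges geometrically. It suffices to take $O(\ell)$ nodes per variable on each of the $O(\ell^2)$ pairs of panels.
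\end{proof}

\section{A two-level method for the linear problem}
In this section we build a coarse space from a bounded number of boundary value problems, and then split the coarse problem by \eqref{IMS}.

\subsection{Local rank of inverse iterates}
Functions are extended by zero outside $\Omega$, and $1_Q$ denotes restriction to $Q$.

\begin{lemma}\label{L:rank}
For every integer $p\ge1$ there is $\kappa\ge2$, depending only on $p,d,C_0$, such that $\sigma_\kappa(1_QT^p)\le C_p\varrho^p$ for every cube $Q$ of side $\varrho$.
\end{lemma}
\begin{proof}
As $\|T\|\le1$, we may assume $\varrho\le1$. Let $Q_k$ be the concentric cube of side $\varrho_k=2^k\varrho$, for $0\le k\le J$, where $1/2<\varrho_J\le1$. Let $\mathcal U_k$ be the completion of the space of tuples $(1_{Q_k}T^jg)_{j=0}^p$, $g\in L^2(\Omega)$, with squared norm
\[
\sum_{j=0}^p\varrho_k^{4(p-j)}\|T^jg\|_{L^2(Q_k)}^2 .
\]
The restriction $\mathcal U_{k+1}\to\mathcal U_k$ has norm at most $1$.

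Divide $Q_k$ into $M^d$ equal cubes. Suppose that $Tg,\dots,T^pg$ have mean zero on each of them. The inequalities of Poincar\'e and Caccioppoli give, for $j\ge1$,
\[
\|T^jg\|_{L^2(Q_k)}^2\lesssim M^{-2}\big(\|T^jg\|_{L^2(Q_{k+1})}^2+\varrho_{k+1}^4\|T^{j-1}g\|_{L^2(Q_{k+1})}^2\big).
\]
The term $j=0$ gains the factor $16^{-p}$ from its weight. So on a subspace of codimension at most $pM^d$, the squared norm of the restriction is at most $16^{-p}+CM^{-2}$. We fix $M$ so that this is at most $9^{-p}$, and put $\kappa=3pM^d$.

The product of the first $\kappa$ singular values of the restriction is then at most $3^{-2p\kappa/3}\le2^{-p\kappa}$. This product is the norm of the $\kappa$-th exterior power, so it is submultiplicative. Hence the restriction $\mathcal U_J\to\mathcal U_0$ has $\sigma_\kappa\le2^{-pJ}\le(2\varrho)^p$. The operator $1_QT^p$ factors through it, with outer factors of norm at most $\sqrt{p+1}$ and $1$.
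\end{proof}

\subsection{The scheme and its error estimate}
We equip $V_h$ with the lumped inner product $(\cdot,\cdot)_h$, in which the nodal basis is orthogonal. It satisfies
\begin{equation}\label{lump}
\|v\|_b^2\le\|v\|_h^2\le\|v\|_b^2+Ch^2\|v\|_a^2\lesssim\|v\|_b^2 .
\end{equation}
For $v\in V_h$, the product $\chi_\alpha v\in V_h$ is taken node by node. We set
\[
H=h^{1/20},\qquad R=1/h,\qquad\tau=h^2H^d/3,\qquad p=80,
\]
and take $\kappa$ from Lemma \ref{L:rank}. The nodes are partitioned by a grid of cubes $Q$ of side $H$. The map $\pi_Q$ keeps the nodal values in $Q$ and sets the others to zero.

\begin{algorithm}\label{A:linear}
Two-Level Scheme for the First $m$ Eigenvalues
\begin{enumerate}
\item Draw $2\kappa+1$ independent standard Gaussian vectors $\xi_i\in V_h$ and compute $\widetilde T^p\xi_i$. For each $Q$, find an orthonormal basis $U_Q$ of the span of the $\pi_Q\widetilde T^p\xi_i$.
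\item Let $X_\alpha(\mu)$ be the matrix of $a-\mu b$ on the functions $\chi_\alpha u$, where $u\in U_Q$ and $Q$ meets the support of $\chi_\alpha$. Let $\widetilde F_\alpha$ approximate $F(X_\alpha(\mu))$ within $\tau^3$, by Lemma \ref{L:average}(ii) with $\Theta=0$. Define
\[
\Gamma_\alpha=\frac{\widetilde F_\alpha+\tau^3I}{1+2\tau^3},\qquad
\gamma_\mu=\sum_\alpha\sum_{u,u'}(\Gamma_\alpha)_{uu'}\,(\chi_\alpha u)\otimes(\chi_\alpha u').
\]
\item If $\tr\gamma_0\ge m$, return $\gamma_0$. If $\tr\gamma_{C_0+1}\le m$, return $\gamma_{C_0+1}$. Otherwise find by bisection $\mu_-<\mu_+\le\mu_-+h^2$ with $\tr\gamma_{\mu_-}\le m\le\tr\gamma_{\mu_+}$. Return a convex combination of $\gamma_{\mu_\pm}$ with trace $m$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:linear}
Assume (A1)--(A3). The output $\gamma$ of Algorithm \ref{A:linear} is a density matrix with range in $V_h$, and
\begin{equation}\label{linerr}
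\Ex\big(|\tr(A\gamma)-E_m|+|\tr\gamma-m|\big)\lesssim h^2|\Omega| .
\end{equation}
If $P_m$ is the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_m\}$, then also
\begin{equation}\label{projerr}
\min\{1,\lambda_{m+1}-\lambda_m\}\;\Ex\|A^{1/2}(\gamma-P_m)\|_F^2\lesssim h^2|\Omega| .
\end{equation}
\end{theorem}
\begin{proof}
We have $0\le\Gamma_\alpha\le I$ and $\sum\chi_\alpha^2=1$. The embedding of $(V_h,\|\cdot\|_h)$ into $L^2$ is a contraction. Hence $0\le\gamma_\mu\le1$.

\emph{The coarse space.} Put $K=\widetilde T^p$. By (A3) and \eqref{HS}, $\|\widetilde T\|_F^2\lesssim|\Omega|+h^4N\lesssim|\Omega|$. The identity $K-T^p=\sum_iT^i(\widetilde T-T)\widetilde T^{p-1-i}$ on $V_h$ therefore gives
\[
\|K-T^p\|\lesssim h^2,\qquad\|K-T^p\|_F^2\lesssim h^4|\Omega| .
\]
Let $Q^+$ be the cube of side $3H$ concentric with $Q$. Since $\|\pi_Qv\|_h\lesssim\|v\|_{L^2(Q^+)}$, the map $\pi_Q$ extends boundedly to $L^2(Q^+)$. Its rank is at most the number $N_Q$ of nodes in $Q$. By Lemma \ref{L:rank} and $H^p=h^4$,
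\[
\sum_Q\sum_{i>\kappa}\sigma_i(\pi_QK)^2\lesssim\sum_Q\big(N_Qh^8+\|1_{Q^+}(K-T^p)\|_F^2\big)\lesssim h^4|\Omega| .
\]
If $\Pi_B$ projects onto the span of the images of $2\kappa+1$ standard Gaussian vectors under a matrix $B$, then $\Ex\|(I-\Pi_B)B\|_F^2\le2\sum_{i>\kappa}\sigma_i(B)^2$; see \cite[proof of Theorem 10.5]{HMT}. Let $\Pi$ be the $(\cdot,\cdot)_h$-orthogonal projection onto the span of all $U_Q$. Taking $B=\pi_QK$ and summing over $Q$, we find that
\[
e:=h^2|\Omega|+h^{-2}\|(I-\Pi)K\|_F^2\quad\text{satisfies}\quad\Ex e\lesssim h^2|\Omega| .
\]

\emph{A trial state.} For $j\le m$ let $w_j\in V_h$ be the Ritz projection of $u_j$, and put $v_j=\Pi w_j$. By (A2) and duality, a function $u$ in the range of $P_m$ and its Ritz projection $w$ satisfy
\[
h\|u-w\|_a+\|u-w\|_b\lesssim h^2\|u\|_b .
\]
By \eqref{lump}, the $(\cdot,\cdot)_h$-Gram matrices of $(w_j)$ and $(v_j)$ are thus at most $(1+Ch^2)I$. Also $\|w_j-\lambda_j^pKw_j\|_b\lesssim h^2$. It follows that $\sum_j\|w_j-v_j\|_b^2\lesssim h^2e$. The inverse inequality gives
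\begin{equation}\label{trial}
\sum_{j\le m}\big(\|u_j-v_j\|_a^2+h^{-2}\|u_j-v_j\|_b^2\big)\lesssim e .
\end{equation}
For $0\le\mu\le C_0+1$ we have
\begin{align*}
(a-\mu b)(v_j,v_j)&=(\lambda_j-\mu)\|v_j\|_b^2+(a-\lambda_jb)(v_j-u_j,v_j-u_j)\\
&\le\lambda_j-\mu+C\big(h^2+h^{-2}\|u_j-v_j\|_b^2\big)+\|u_j-v_j\|_a^2 .
\end{align*}
The nodal matrix of $a-\mu b$ has entries $O(h^{d-2})$ and couples only neighboring nodes. So \eqref{IMS} yields
\[
\sum_\alpha(a-\mu b)(\chi_\alpha v,\chi_\alpha v)\le(a-\mu b)(v,v)+CR^{-2}\|v\|_b^2,\qquad v\in V_h.
\]
Test each $X_\alpha(\mu)$ with the corresponding principal submatrix of $\sum_jv_j\otimes v_j$, written in the basis $\bigcup U_Q$ and divided by $1+Ch^2$. Together with \eqref{trial}, this gives $\sum_\alpha S(X_\alpha(\mu))\le E_m-\mu m+Ce$.

The $X_\alpha$ have total order $O(|\Omega|H^{-d})$ and norm $O(h^{-2})$. Hence \eqref{Fprop} implies
\begin{equation}\label{allmu}
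\tr(A\gamma_\mu)-E_m\le\mu(\tr\gamma_\mu-m)+Ce,\qquad0\le\mu\le C_0+1 .
\end{equation}

\emph{Conclusion.} In the first two cases of Step 3, \eqref{KyFan}, \eqref{allmu} and $1\le\lambda_m\le C_0$ give $|\tr\gamma-m|\lesssim e$, and then $|\tr(A\gamma)-E_m|\lesssim e$. In the third case, the convex combination of \eqref{allmu} gives $0\le\tr(A\gamma)-E_m\le h^2m+Ce$. This proves \eqref{linerr}.

For \eqref{projerr}, let $g=\min\{1,\lambda_{m+1}-\lambda_m\}$ and $\mu=\lambda_m+g/2$. Then $|\lambda_j-\mu|\gtrsim g\lambda_j$ for all $j$. Since $\gamma^2\le\gamma$, we have $\|(\gamma-P_m)u_j\|_b^2\le|b(u_j,(\gamma-P_m)u_j)|$. Finally,
\[
\sum_j|\lambda_j-\mu|\,|b(u_j,(\gamma-P_m)u_j)|=\tr(A\gamma)-E_m-\mu(\tr\gamma-m),
\]
so \eqref{projerr} follows from \eqref{linerr}.
\end{proof}

\section{A Newton-type iteration for the self-consistent problem}
We now turn to the problem of Section 2.2. We first replace it by a localized saddle point problem, then analyze one correction step, and finally repeat that step a bounded number of times.

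\subsection{A localized saddle point problem}
Fix $\delta\in(0,1)$ and let $\varepsilon$ be small. Choose a power of two $H\approx\varepsilon^\delta$, and put
\[
R=\varepsilon^{-1/2},\qquad\tau=\varepsilon H^5 .
\]
Let $\phi_i$ be the periodized tensor product Daubechies scaling functions \cite{Daubechies} on the grid $\{x_i\}$ of spacing $H$. They are orthonormal, $\phi_i$ is supported within distance $O(H)$ of $x_i$, and
\[
|\phi_i|+H|\nabla\phi_i|\lesssim H^{-3/2},\qquad\sum_i\phi_i=H^{-3/2}.
\]
Let $V_H$ be their span and $\Pi$ the $L^2$ projection onto it. We fix their order, depending on $\delta$, so high that Proposition \ref{P:bounds} gives
\begin{equation}\label{proj}
\|\psi_*-\Pi\psi_*\|_{W^{1,\infty}}+\|\mathbf u-\Pi\mathbf u\|_{W^{1,\infty}}\lesssim\varepsilon H^3 .
\end{equation}
The input consists of the $O(|\Omega|H^{-3})$ integrals $(\nu,\phi_i)$ and $(\vext\phi_i,\phi_j)$. All other integrals below are rescaled fixed constants.

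Let $c_H=cH^2$ with a small constant $c>0$. For $\psi\in V_H$, let $X(\psi)$ be block diagonal. Its block $\alpha$ is indexed by the $i$ with $\chi_\alpha(x_i)\ne0$, and has entries
\[
c_H\,\chi_\alpha(x_i)\chi_\alpha(x_j)\big[(\nabla\phi_i,\nabla\phi_j)+((\vext+\psi)\phi_i,\phi_j)\big].
\]
The order of $X$ is $n\approx|\Omega|H^{-3}$, so $\tau n\approx c_H\varepsilon|\Omega|$. The map $X$ is affine, and its linear part $X'$ satisfies
\begin{equation}\label{injective}
\|X'v\|_F^2\approx c_H^2\sum_{i,j}(v\phi_i,\phi_j)^2\approx c_H^2H^{-3}\|v\|_{L^2}^2,\qquad v\in V_H .
\end{equation}
For the lower bound we used $\sum_j(v\phi_i,\phi_j)=H^{-3/2}(v,\phi_i)$, where the sum has $O(1)$ terms. We put $E=c_HE_0$ and
\[
q(\psi)=c_H\Big(\tfrac12\|\nabla\psi\|^2+\tfrac\varepsilon2\|\psi\|^2+(\nu,\psi)\Big),\qquad
\Lag(\Gamma,\psi)=\tr(X(\psi)\Gamma)-q(\psi).
\]

\begin{lemma}\label{L:saddle}
There are $\psi^\sharp\in V_H$ and $\Gamma^\sharp$ with $\tau I\le\Gamma^\sharp\le(1-\tau)I$ such that $X^\sharp=X(\psi^\sharp)$ has norm at most $1$ and
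\begin{align}
S(X^\sharp)-q(\psi^\sharp)&\ge E-C\tau n,\label{saddle1}\\
\Lag(\Gamma^\sharp,\psi)&\le E+C\tau n-\tfrac12c_H\|\nabla(\psi-\psi_*)\|^2\qquad\forall\psi\in V_H.\label{saddle2}
\end{align}
\end{lemma}
\begin{proof}
Take $\psi^\sharp=\Pi\psi_*$. It is uniformly bounded, so $\|X^\sharp\|\le1$ for small $c$.

A matrix $0\le\Gamma\le I$ with diagonal blocks $\Gamma_\alpha$ defines a density matrix $\gamma$ on $V_H$, with entries $\sum_\alpha\chi_\alpha(x_i)(\Gamma_\alpha)_{ij}\chi_\alpha(x_j)$. It satisfies
\[
\tr(X(\psi)\Gamma)=c_H\tr((-\Delta+\vext+\psi)\gamma).
\]
By \eqref{SCF},
\[
\tr(A_*\gamma)\ge\tr(A_*\gamma_*)=E_0+\tfrac12\|\nabla\psi_*\|^2+(\nu,\psi_*).
\]
Now \eqref{saddle1} follows from \eqref{proj}, $\tr\gamma\le|\Omega|H^{-3}$ and Proposition \ref{P:bounds}.

Next let $G_{ij}=(\phi_i,\gamma_*\phi_j)$. Since $\rho_*$ is bounded, $|G_{ij}|\lesssim H^3$. Let $\Gamma^\sharp$ be block diagonal, its blocks being the principal submatrices of $\tau I+(1-2\tau)G$. Let $\gamma^\sharp$ be the associated density matrix and $\rho^\sharp$ its density. Whenever $\phi_i$ and $\phi_j$ overlap, \eqref{IMS} shows that $|\gamma^\sharp_{ij}-G_{ij}|\lesssim\varepsilon H^5$. The matrix $G$ represents $\Pi\gamma_*\Pi$, whose density is $|\Pi\mathbf u|^2$. With \eqref{proj} we obtain
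\[
\|\rho^\sharp-\rho_*\|_\infty\lesssim\varepsilon,\qquad|\tr((-\Delta+\vext)(\gamma^\sharp-\gamma_*))|\lesssim\varepsilon|\Omega| .
\]
Using $(\psi,\rho_*-\nu)=(\nabla\psi,\nabla\psi_*)$, we arrive at
\[
c_H^{-1}\Lag(\Gamma^\sharp,\psi)\le E_0+C\varepsilon|\Omega|-\tfrac12\|\nabla(\psi-\psi_*)\|^2+(\psi,\rho^\sharp-\rho_*)-\tfrac\varepsilon2\|\psi\|^2 .
\]
The last two terms sum to at most $\|\rho^\sharp-\rho_*\|^2/(2\varepsilon)\lesssim\varepsilon|\Omega|$.
\end{proof}

\subsection{One correction step}
The state of the iteration is a block diagonal symmetric matrix $Y$, which serves as an approximate Hamiltonian. It need not have the form $X(\psi)$. We measure its quality by
\[
\G(Y)=r(Y,\Gamma^\sharp)+r(X^\sharp,F(Y)).
\]
The pair $(\Gamma^\sharp,\psi^\sharp)$ is used only in the analysis.

As a rational substitute for the distance from the Fermi level we use
\[
\theta(y)=\tau+\frac14\sum_{l\ge0:\ \tau_l\le1}\frac{\tau_l\,y^2}{y^2+\tau_l^2},\qquad\tau_l=2^l\tau .
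\]
Each summand is at most $\min\{\tau_l,y^2/\tau_l\}$, and at least $\tau_l/2$ if $\tau_l\le|y|$. Hence
\begin{equation}\label{theta}
\tau+\min\{|y|,1\}\lesssim\theta(y)\le\min\{\tau+|y|,2\}.
\end{equation}
Put $s=\tau^\delta$. Given $Y$, we define $\Theta=\theta(Y)$ and
\begin{gather*}
Z_t(\psi)=X(\psi)+s(Y+t\Theta),\qquad\Psi(\psi)=-\Ex_t\tr f(Z_t(\psi)),\\
w(\psi)=\tr\big(X(\psi)\Theta^{-1}X(\psi)\big),\qquad|v|^2=\tr\big((X'v)\Theta^{-1}(X'v)\big).
\end{gather*}
By \eqref{injective}, $|\cdot|$ is a norm on $V_H$. We write $|\cdot|_*$ for its dual. Lemma \ref{L:average}(i) shows that $\Psi$ is convex and that
\begin{equation}\label{smooth}
\Psi''(\psi)[v,v]\le\Lambda|v|^2\quad\text{for all }\psi,\qquad\Lambda=\ell/s .
\end{equation}
So $w$ provides a global majorant of the Hessian, which takes the place of the Newton matrix. The gradient is
\begin{equation}\label{gradient}
\Psi'(\psi)v=-\tr\big(\Ex_tF(Z_t(\psi))\,X'v\big),\qquad|\Psi'(\psi)|_*^2\le2n .
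\end{equation}
We set $K=2\lceil s^{-1}(\ell/\tau)^{1/2}\rceil$ and $B_k=k(k+1)/2$.

\begin{algorithm}\label{A:step}
One Correction Step
\begin{enumerate}
\item Set $g_0=0$ and $M_0=4\Lambda w$.
\item Do $k=1,\dots,K$. Solve approximately the linear problem of minimizing the quadratic function $M_{k-1}+k(g_{k-1}+q)$. That is, find $z_k\in V_H$ with
\begin{equation}\label{residual}
\big|M_{k-1}'(z_k)+k\big(g_{k-1}+q'(z_k)\big)\big|_*^2\le n/K .
\end{equation}
Then set
\[
\psi_k=B_k^{-1}\sum_{i\le k}i\,z_i,\qquad g_k=\Psi'(\psi_k),\qquad M_k=M_{k-1}+k(g_k+q).
\]
\item Choose $k\in\{K/2+1,\dots,K\}$ and $t\in[-1,1]$ uniformly and independently. Set $\psi^+=\psi_k$ and $Y^+=Z_t(\psi_k)$. Compute, up to $O(\tau n)$,
\[
E^+=S(Y^+)-sS(Y+t\Theta)-q(\psi_k).
\]
\end{enumerate}
We denote this step by $(Y^+,\psi^+,E^+)={\it Correction}(Y)$.
\end{algorithm}

\begin{theorem}\label{T:step}
For every block diagonal symmetric $Y$, the output of Algorithm \ref{A:step} satisfies
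\[
\Ex\big(\G(Y^+)+|E^+-E|+c_H\|\nabla(\psi^+-\psi_*)\|^2\big)\lesssim s\,\G(Y)+\tau\ell n .
\]
\end{theorem}
\begin{proof}
Write $\zeta=s\G(Y)+\tau\ell n$, and define
\[
J(\psi)=-\Psi(\psi)-q(\psi)-sS(Y),\qquad D(u,v)=\Psi(u)-\Psi(v)-\Psi'(v)(u-v)\ge0 .
\]

\emph{The effect of smoothing.} The matrices $Y$ and $\Theta$ commute, and $\theta(y)\le|y|+\tau$. The function $\min\{\cdot,0\}$ is 1-Lipschitz and is affine on $[y-|y|,y+|y|]$. Therefore
\begin{equation}\label{avS}
\Ex_tS(Y+t\Theta)\ge S(Y)-\tau n .
\end{equation}
By \eqref{fprop}, the superadditivity of $S$, \eqref{avS} and \eqref{saddle1},
\begin{equation}\label{Jlower}
J(\psi^\sharp)\ge E-C\tau n .
\end{equation}
By \eqref{excess}, $r(Z,\Gamma^\sharp)\ge\tau\tr|Z|$ for every $Z$. So \eqref{fprop} gives
\[
\tr f(Z)\le\tr(Z\Gamma^\sharp)-\tfrac12r(Z,\Gamma^\sharp)+\tau\ell n .
\]
We take $Z=Z_t(\psi)$ and average over $t$. For every $\psi$ this yields
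\begin{equation}\label{Jupper}
J(\psi)\le\Lag(\Gamma^\sharp,\psi)-\tfrac12\Ex_t\,r(Z_t(\psi),\Gamma^\sharp)+\zeta .
\end{equation}
In particular $J\le E+C\zeta$, by \eqref{saddle2}.

Next, $f(x)\ge xF(x)$ and \eqref{avS} imply
\begin{align*}
D(\psi^\sharp,\psi)&\ge\Psi(\psi^\sharp)+\Ex_t\tr\big(F(Z_t(\psi))\,Z_t(\psi^\sharp)\big)\\
&\ge\Psi(\psi^\sharp)+\Ex_t\,r\big(X^\sharp,F(Z_t(\psi))\big)+S(X^\sharp)+sS(Y)-\tau n .
\end{align*}
Here $\Psi(\psi^\sharp)+sS(Y)=-J(\psi^\sharp)-q(\psi^\sharp)$. Using \eqref{saddle1} and $J\le E+C\zeta$, we get
\begin{equation}\label{central}
\Ex_t\,r\big(X^\sharp,F(Z_t(\psi))\big)\le D(\psi^\sharp,\psi)+C\zeta .
\end{equation}

\emph{The distance to the solution.} Let $F_0=\min\{F,1-F\}$. From \eqref{Fprop} and \eqref{theta} we have $\Theta^{-1}\lesssim I+\tau^{-1}F_0(Y)$. By \eqref{excess}, $\tr(|X^\sharp|F_0(Y))\le r(X^\sharp,F(Y))$. Since $\|X^\sharp\|\le1$,
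\[
w(\psi^\sharp)\le\tr(|X^\sharp|\Theta^{-1})\lesssim n+\G(Y)/\tau .
\]
By the choice of $K$, the number $W=4\Lambda w(\psi^\sharp)+n$ therefore satisfies
\begin{equation}\label{W}
W/K^2\lesssim\zeta .
\end{equation}

\emph{The inner iteration.} For $k\ge2$ let $D_k=D(\psi_{k-1},\psi_k)$. Convexity and \eqref{smooth} give $|g_k-g_{k-1}|_*^2\le2\Lambda D_k$. Since $M_k(z+v)\ge M_k(z)+M_k'(z)v+4\Lambda|v|^2$, condition \eqref{residual} implies
\[
\min M_k\ge M_k(z_k)-\frac{k^2|g_k-g_{k-1}|_*^2+n/K}{8\Lambda}.
\]
Also $M_k(z_k)\ge\min M_{k-1}+k(g_kz_k+q(z_k))$. We sum these inequalities, using $\min M_0\ge0$, $\min M_k\le M_k(\psi^\sharp)$ and $|g_1|_*^2\le2n$. The result is
\begin{equation}\label{regret}
\sum_{i\le k}i\big[g_i(z_i-\psi^\sharp)+q(z_i)-q(\psi^\sharp)\big]\le W+\frac14\sum_{2\le i\le k}i^2D_i .
\end{equation}
We have $z_1=\psi_1$ and $i(z_i-\psi_i)=B_{i-1}(\psi_i-\psi_{i-1})$. Consequently
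\begin{align*}
i\,g_i(z_i-\psi_i)&=B_{i-1}\big[\Psi(\psi_i)-\Psi(\psi_{i-1})+D_i\big]\qquad(i\ge2),\\
i\,g_i(\psi_i-\psi^\sharp)&=i\big[\Psi(\psi_i)-\Psi(\psi^\sharp)+D(\psi^\sharp,\psi_i)\big].
\end{align*}
Insert these into \eqref{regret}. The values of $\Psi$ telescope, $\sum_{i\le k}i\,q(z_i)\ge B_kq(\psi_k)$, and $B_{i-1}\ge i^2/4$ for $i\ge2$. Thus
\begin{equation}\label{accel}
B_k\big[J(\psi^\sharp)-J(\psi_k)\big]+\sum_{i\le k}i\,D(\psi^\sharp,\psi_i)\le W,\qquad k\le K .
\end{equation}

\emph{Conclusion.} For $k>K/2$, the estimates \eqref{accel}, \eqref{W} and \eqref{Jlower} give $J(\psi_k)\ge E-C\zeta$. Comparing with \eqref{Jupper} and \eqref{saddle2}, we obtain
\[
\Ex_t\,r(Z_t(\psi_k),\Gamma^\sharp)+|\Lag(\Gamma^\sharp,\psi_k)-E|+c_H\|\nabla(\psi_k-\psi_*)\|^2\lesssim\zeta .
\]
Since $J(\psi_K)-J(\psi^\sharp)\lesssim\zeta$, inequality \eqref{accel} with $k=K$ gives $\Ex D(\psi^\sharp,\psi^+)\lesssim\zeta$. By \eqref{central}, the second part of $\G(Y^+)$ therefore also has expectation $O(\zeta)$.

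Finally, the exact value of $E^+$ equals
\[
\Lag(\Gamma^\sharp,\psi^+)+s\,r(Y+t\Theta,\Gamma^\sharp)-r(Y^+,\Gamma^\sharp).
\]
By \eqref{avS}, $\Ex_t\,r(Y+t\Theta,\Gamma^\sharp)\le r(Y,\Gamma^\sharp)+\tau n$. Hence $\Ex|E^+-E|\lesssim\zeta$.
\end{proof}

\begin{remark}
The contraction of $\G$ does not use strong convexity of $q$. This matters because $\|\nabla\psi\|^2$ gives almost no control of long waves, which is the cause of charge sloshing.
\end{remark}

\subsection{The complete scheme}
\begin{algorithm}\label{A:HF}
Correction Scheme for the Reduced Hartree--Fock Problem
\begin{enumerate}
\item Set $Y=0$.
\item Repeat $\lceil1/\delta\rceil$ times: $(Y,\widetilde\psi,E^+)\leftarrow{\it Correction}(Y)$.
\item Return $\widetilde E=E^+/c_H$ and the potential $\widetilde\psi$, which represents the density $\widetilde\rho=\nu-\Delta\widetilde\psi$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:HF}
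Under \eqref{data}, and for $\varepsilon$ below a constant independent of $L$, Algorithm \ref{A:HF} gives
\[
\Ex\big(|\widetilde E-E_0|+\|\widetilde\rho-\rho_*\|_{-1}^2\big)\lesssim\varepsilon\ln(1/\varepsilon)\,|\Omega| .
\]
\end{theorem}
\begin{proof}
We have $\G(0)=\frac12\tr|X^\sharp|\le n$ and $s^{\lceil1/\delta\rceil}\le\tau$. Applying Theorem \ref{T:step} a bounded number of times shows that the errors of the last step have expectation $O(\tau\ell n)$. Divide by $c_H$ and note that $\|\widetilde\rho-\rho_*\|_{-1}=\|\nabla(\widetilde\psi-\psi_*)\|$.
\end{proof}

\section{Work estimate}
The dense matrices in the two schemes are never formed. Call a matrix \emph{banded} if its indices are attached to the sites of a $d$-dimensional grid, boundedly many to each site, and it couples only sites at bounded distance. The grid may be periodic. An entry is \emph{near} if its two sites lie within a given bounded distance. The next lemma is a form of nested dissection \cite{LRT} and selected inversion \cite{LinEtAl}.

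\begin{lemma}\label{L:selinv}
Let the grid have at most $P$ sites in each direction. Suppose $Y$ is given by a formula in banded matrices with at most $b\ge1$ additions, scalar multiplications and inversions, counted with repetition. Then all near entries of $Y$, or one product $Yv$, can be computed in $O(b^\omega P^{(d-1)\omega})$ operations.
\end{lemma}
\begin{proof}
We claim that $Y=A_{11}-A_{12}A_{22}^{-1}A_{21}$ for a matrix $\mathbf A=(A_{ij})$ with $O(b)$ indices per site and bounded coupling range. Scalar multiples keep this form. For a sum, add the leading blocks and juxtapose the others. For an inverse, note that $Y^{-1}$ is the leading block of $\mathbf A^{-1}$, which again has this form. This proves the claim.

Since $A_{22}^{-1}=(A_{22}^*A_{22})^{-1}A_{22}^*$, it suffices to treat $G=B^{-1}$ with $B$ positive definite and of the same structure. Bisect the grid recursively in all directions by slabs of sufficiently large bounded width. A periodic grid is first cut open by such slabs.

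For a box of side $p$, let $I$ be its separator and $O$ the surrounding layer of earlier separators. Both have $O(bp^{d-1})$ indices. Eliminate from the smallest boxes upward, and let $\widehat B$ be the Schur complement at the moment when $I$ is eliminated. Going downward, compute
\[
G_{IO}=-\widehat B_{II}^{-1}\widehat B_{IO}G_{OO},\qquad
G_{II}=\widehat B_{II}^{-1}-G_{IO}\widehat B_{OI}\widehat B_{II}^{-1}.
\]
The block $G_{OO}$ is known from the parent box, and every near entry occurs in one of these blocks. A box costs $O(b^\omega p^{(d-1)\omega})$ operations. As $(d-1)\omega>d$, the largest box dominates the total. The factorization also solves linear systems within this bound.
\end{proof}

In both schemes $P\lesssim\min\{R,L\}/H$. If $b=\ell^{O(1)}$, treating all blocks $\alpha$ therefore costs
\begin{equation}\label{sweep}
O\big(|\Omega|\,R^{(d-1)\omega-d}\,H^{-(d-1)\omega}\,\ell^{O(1)}\big).
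\end{equation}

\begin{theorem}\label{T:worklinear}
Assume (A1)--(A3), and use Strassen's multiplication if $d=3$. Then Algorithm \ref{A:linear} takes $O(N)$ operations, including the evaluation of $\tr(A\gamma)$ and $\rho_\gamma$. Applying $\gamma$ to a function in $V_h$ also takes $O(N)$ operations.
\end{theorem}
\begin{proof}
Step 1 applies $\widetilde T$ exactly $p(2\kappa+1)$ times. Each node meets boundedly many functions $\chi_\alpha u$. So orthonormalization and the assembly of $a$ and $b$ on these functions cost $O(N)$, once for all $\mu$.

The matrices $X_\alpha(\mu)$ are banded on the grid of cubes $Q$. The trace, energy and density of $\gamma_\mu$ involve only near entries of $\Gamma_\alpha$. By Lemmas \ref{L:average}(ii) and \ref{L:selinv}, the $O(\ell)$ bisection steps together cost \eqref{sweep}. This is $O(|\Omega|h^{-\beta}\ell^{O(1)})$ with
\[
\beta=\tfrac{21}{20}(d-1)\omega-d .
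\]
For $d=2$ and $\omega=3$ we have $\beta=1.15$. For $d=3$ and $\omega=\log_27$ we have $\beta<2.9$. In both cases $\beta<d$, so the cost is $O(N)$. Transferring the final density or a vector between the bases $U_Q$ and the fine mesh costs $O(N)$ as well.
\end{proof}

\begin{theorem}\label{T:workHF}
Assume \eqref{data}, and let $\delta'>0$ and $0<\varepsilon'<1$. With suitable parameters, Algorithm \ref{A:HF} achieves
\[
\Ex\big(|\widetilde E-E_0|+\|\widetilde\rho-\rho_*\|_{-1}^2\big)\le\varepsilon'|\Omega|
\]
in $O(|\Omega|(\varepsilon')^{1-\omega-\delta'})$ operations, uniformly in $L$.
\end{theorem}
\begin{proof}
We have $y^2/(y^2+\tau_l^2)=1-\tau_l\operatorname{Im}(y-\mathrm i\tau_l)^{-1}$. Hence $\Theta$ and $Y^+$ are given by formulas containing $O(\ell)$ copies of $Y$. The number of correction steps is bounded, so every $Y$, $\Theta^{-1}$ and $(Z_t(\psi)-\mathrm iy)^{-1}$ has a formula of length $\ell^{O(1)}$.

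The coefficients of $w$ need only near entries of $\Theta^{-1}$. By \eqref{gradient} and Lemma \ref{L:average}(ii), $g_k$ needs only near entries of $O(\ell^4)$ resolvents, up to an error $\tau^C\sqrt n$ in $|\cdot|_*$ for any fixed $C$. The values of $S$ in $E^+$ are obtained from $\tr(ZF(Z))$, using \eqref{Fprop} and $Z(Z-\mathrm iy)^{-1}=I+\mathrm iy(Z-\mathrm iy)^{-1}$. Each of these tasks costs \eqref{sweep}, provided the matrices have norm $\tau^{-O(1)}$. We check this below.

The matrix of the linear problem for $z_k$ is $4\Lambda w''+B_kq''$, which is banded. By \eqref{injective} and \eqref{theta}, $w''$ has condition number $O(1/\tau)$. That of $q''$ is $O(1/(\varepsilon H^2))$. So the sum has condition number $O(1/\tau)$, with known spectral bounds. The entries of the right-hand side are $\tau^{-O(1)}$. Hence $O(\tau^{-1/2}\ell)$ Chebyshev steps from zero ensure \eqref{residual}, including the quadrature errors in the $g_i$. They cost $O(n\tau^{-1/2}\ell)$.

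The Chebyshev polynomial in this matrix has spectral norm $\tau^{-O(1)}$ and $\tau^{-O(1)}$ entries per row. Therefore $\|z_k\|_\infty\le\tau^{-O(1)}$, uniformly in $L$. By induction the same bound holds for $\|Y\|$ and $\|Z_t(\psi_k)\|$, as required.

There are $O(K)$ inner steps, with $K\le\varepsilon^{-1/2-O(\delta)}$. Each costs at most
\[
|\Omega|\big(\varepsilon^{-(2\omega-3)/2}+\varepsilon^{-1/2}\big)\varepsilon^{-O(\delta)} .
\]
The total is $O(|\Omega|\varepsilon^{1-\omega-O(\delta)})$, where the constant in the exponent is absolute. It remains to take $\delta$ small in terms of $\delta'$, to set $\varepsilon=c'\varepsilon'/\ln(2/\varepsilon')$ with $c'$ small, and to apply Theorem \ref{T:HF}.
\end{proof}

\begin{remark}
Take $\varepsilon'=h^2$ and $\omega<2.376$ \cite{CW}. The work is then $O(|\Omega|h^{-2.76})$, whereas a linear finite element mesh of size $h$ has $N\approx|\Omega|h^{-3}$ nodes. Any $\omega<5/2$ suffices for an $O(N)$ bound.
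\end{remark}

\section{Concluding remarks}
Under (A1)--(A3), the linear work bound sought in \cite{HeLiXie} holds on one processor for the energy and a density matrix of the first $m$ eigenfunctions, uniformly in $m$ and without a gap. For smooth data and with fast matrix multiplication, the same budget covers the energy and density of the self-consistent Coulomb problem, for metals as well as insulators.

These are asymptotic results. The constants are very large, we have not analyzed rounding errors, and we report no computations. The methods do not produce individual eigenfunctions. Section 4 relies on convexity and so does not cover exchange-correlation terms. We do not know whether the exponent $\omega-1$ can be lowered.

\begin{thebibliography}{99}
\bibitem{Baer} R. Baer, D. Neuhauser and E. Rabani, Self-averaging stochastic Kohn--Sham density-functional theory, Phys. Rev. Lett., 111 (2013), 106402.
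\bibitem{Benzi} M. Benzi, P. Boito and N. Razouk, Decay properties of spectral projectors with applications to electronic structure, SIAM Rev., 55 (2013), 3--64.
\bibitem{CaiLindsey} Y. Cai and M. Lindsey, Toward optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and complete basis set limits at arbitrary temperature, preprint, 2025.
\bibitem{CDL} E. Canc\`es, A. Deleurence and M. Lewin, A new approach to the modeling of local defects in crystals: the reduced Hartree--Fock case, Comm. Math. Phys., 281 (2008), 129--177.
\bibitem{ChenLu} J. Chen and J. Lu, Analysis of the divide-and-conquer method for electronic structure calculations, Math. Comp., 85 (2016), 2919--2938.
\bibitem{CM} T. H. Colding and W. P. Minicozzi II, Harmonic functions on manifolds, Ann. of Math., 146 (1997), 725--747.
\bibitem{CW} D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput., 9 (1990), 251--280.
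\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, Schr\"odinger Operators, Springer, 1987.
\bibitem{Daubechies} I. Daubechies, Ten Lectures on Wavelets, SIAM, 1992.
\bibitem{Etter} S. Etter, Incomplete selected inversion for linear-scaling electronic structure calculations, preprint, 2020.
\bibitem{Hackbusch} W. Hackbusch, Multi-Grid Methods and Applications, Springer, 1985.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev., 53 (2011), 217--288.
\bibitem{HeLiXie} Y. He, Y. Li and H. Xie, A multilevel Newton iteration method for eigenvalue problems, arXiv:1511.03444, 2015.
\bibitem{HerbstLevitt} M. F. Herbst and A. Levitt, Black-box inhomogeneous preconditioning for self-consistent field iterations in density functional theory, J. Phys.: Condens. Matter, 33 (2021), 085503.
\bibitem{Joulani} P. Joulani, A. Raj, A. Gy\"orgy and C. Szepesv\'ari, A simpler approach to accelerated optimization: iterative averaging meets optimism, Proc. ICML, 2020.
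\bibitem{Levitt} A. Levitt, Screening in the finite-temperature reduced Hartree--Fock model, Arch. Ration. Mech. Anal., 238 (2020), 901--927.
\bibitem{LinEtAl} L. Lin, J. Lu, L. Ying, R. Car and W. E, Fast algorithm for extracting the diagonal of the inverse matrix with application to the electronic structure analysis of metallic systems, Commun. Math. Sci., 7 (2009), 755--777.
\bibitem{LRT} R. J. Lipton, D. J. Rose and R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal., 16 (1979), 346--358.
\bibitem{Luscher} M. L\"uscher, Local coherence and deflation of the low quark modes in lattice QCD, J. High Energy Phys., 07 (2007), 081.
\bibitem{MalqvistPeterseim} A. M{\aa}lqvist and D. Peterseim, Computation of eigenvalues by numerical upscaling, Numer. Math., 130 (2015), 337--361.
\bibitem{Nesterov} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program., 103 (2005), 127--152.
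\bibitem{Solovej} J. P. Solovej, Universality in the Thomas--Fermi--von Weizs\"acker model of atoms and molecules, Comm. Math. Phys., 129 (1990), 561--598.
\bibitem{Wegner} F. Wegner, Bounds on the density of states in disordered systems, Z. Phys. B, 44 (1981), 9--15.
\bibitem{XieZhangOwhadi} H. Xie, L. Zhang and H. Owhadi, Fast eigenpairs computation with operator adapted wavelets and hierarchical subspace correction, SIAM J. Numer. Anal., 57 (2019), 2519--2550.
\bibitem{XiongFreund} Z. Xiong and R. M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, preprint, 2024.
\bibitem{Yang} W. Yang, Direct calculation of electron density in density-functional theory, Phys. Rev. Lett., 66 (1991), 1438--1441.
\end{thebibliography}

\end{document}
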